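# A 1.97-Approximation for the Prize-Collecting Generalized Steiner Tree Problem via Learned Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the prize-collecting generalized Steiner tree problem, also called prize-collecting Steiner forest, each given pair of vertices must be connected or paid for. Hajiaghayi and Jain gave a primal-dual 3-approximation and an LP-rounding 2.54-approximation, and the best published factor is 2. We give a randomized polynomial-time algorithm whose expected cost is at most 1.97 times the optimum. The bound holds even when the penalty is a monotone submodular function of the set of unconnected pairs. It is also below 1.994, the best published factor for the problem without penalties. The algorithm rounds a vector of service levels at a random threshold. This vector is not taken from a linear program. It is learned by gradient descent, with primal-dual cost shares as gradients.

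## 1 Introduction

Suppose a network operator has promised to link certain pairs of offices. It can lay cable, which all pairs may share, or it can compensate a pair and leave it unlinked. The operator wants to minimize the cost of the cable plus the compensation.

This is the *prize-collecting generalized Steiner tree (PCGST)* problem. The input is a graph $G=(V,E)$, costs $c:E\to\mathbf Q_+$, a set $\mathcal P$ of $k$ vertex pairs, and a penalty $\pi_d\in\mathbf Q_+$ for each $d\in\mathcal P$. We seek $F\subseteq E$ minimizing $c(F)+\pi(Q)$, where $Q$ is the set of pairs not connected by $F$ and $\pi(Q)=\sum_{d\in Q}\pi_d$. With very large penalties this is the generalized Steiner tree, or Steiner forest, problem.

### 1.1 Related work

Agrawal, Klein and Ravi [1] and Goemans and Williamson [9] obtained factor 2 for Steiner forest. For PCGST, Hajiaghayi and Jain [11] obtained $3-2/|V|$ by a primal-dual algorithm and about 2.54 by LP rounding. Könemann et al. [12] showed that this LP has integrality gap at least $9/4$. Ahmadi, Gholami, Hajiaghayi, Jabbarzade and Mahdavi [2] reached factor 2 by comparing directly with an optimal solution, and extended this to submodular penalties on families of cuts [4].

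The same authors broke the factor 2 for Steiner forest by $10^{-11}$ [3]. Gupta and Traub [10] improved the factor to 1.994. Lu and An [14] and Alimi, Byrka and Łukasiewicz [5] showed that a bidirected relaxation of Steiner forest has gap slightly below 2. These four results have no penalties.

### 1.2 Our results

**Theorem 1** *There is a randomized polynomial-time algorithm for PCGST with expected cost at most $1.97\,\mathrm{OPT}$. The same holds if $\pi:2^{\mathcal P}\to\mathbf Q_+$ is any monotone submodular function with $\pi(\emptyset)=0$, given by a value oracle.*

The guarantee is relative to the integral optimum, and the exponent of the running time is a large constant. The proof has to overcome three obstacles.

The first is choosing the pairs to connect. We keep a service level $z_d\in[0,1]$ for each pair and connect the pairs above a random threshold. This rounding is used in [11], where it is credited to Goemans. To avoid the integrality gap, we find $z$ by online gradient descent [16].

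The second is that an optimal tree may meet only two growing components. Two components whose unconnected pairs all run between them form an *autarkic pair* [3, 10]. We join such components at random while they grow. As in [7], we analyze a random purchase through the decrease of a residual optimum.

The third concerns optimal trees that meet many components. Here we follow [10] in using Zelikovsky's relative greedy method [15]. In [10] the greedy method buys trees with boundedly many terminals [6], which forces the components to grow for longer and costs part of the gain. We instead find nearly best trees of unbounded size.

## 2 Preliminary Definitions

As in [11], $S\odot d$ means that the vertex set $S$ contains exactly one end of the pair $d$. We then say that $S$ *separates* $d$. We write $x^+=\max(x,0)$ and $\rho(x)=1/x-1$. Put
$$\lambda_0=0.4923,\qquad \alpha=\frac1{1-\lambda_0}<1.9697 .$$
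Throughout, $\epsilon$ is a small constant with $1/\epsilon$ an integer, and $O(\cdot)$ hides absolute constants. We treat submodular penalties directly.

**Lemma 2** *At the loss of a factor $1+\epsilon$, we may assume that $G$ is connected, all edges have cost 1, all penalties are polynomially bounded, and $\mathrm{OPT}\ge k/\epsilon^2$.*

The proof is routine scaling and is in Appendix A. We make these assumptions from now on, and write $|P|$ for the number of edges of a subgraph $P$.

Fix an optimal forest $F^*$. A pair is *served* if $F^*$ connects it. Let $z^*\in\{0,1\}^{\mathcal P}$ indicate the served pairs, and let $Q^*$ be the set of the others.

Given $z\in[0,1]^{\mathcal P}$, we *rank* the pairs by nonincreasing $z_d$, breaking ties in a fixed way. Given also a threshold $\lambda\in[\lambda_0,1]$, a pair is *live* if $z_d\ge\lambda$.

## 3 Removing the penalties using gradient descent

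The following lemma reduces PCGST to connecting the live pairs, at a cost that may exceed $\alpha|F^*|$ by a linear term with known coefficients.

**Lemma 3** *Suppose a polynomial-time procedure, given $z$, draws $\lambda$ uniformly from $[\lambda_0,1]$ and returns an edge set $F$ connecting all live pairs and a vector $\xi\in[0,10|E|]^{\mathcal P}$ with*
$$\mathbf E\big[\,|F|-\langle\xi,z-z^*\rangle\big]\le\alpha|F^*|+O(\epsilon)\mathrm{OPT}.\tag{1}$$
*Then a solution of expected cost at most $(\alpha+O(\epsilon))\mathrm{OPT}$ can be found in polynomial time.*

**Proof :** Given $z$, let $Q_d$ be the set of pairs ranked after $d$, and put $p_d=\pi(Q_d\cup\{d\})-\pi(Q_d)\ge0$. This is the greedy vector of Edmonds [8]; for additive penalties $p_d=\pi_d$. Submodularity gives $\sum_{d\in Q^*}p_d\le\pi(Q^*)$.

The pairs that are not live form a suffix of the ranking, so their penalty is the sum of their $p_d$. Since $\Pr[\lambda>z_d]\le\alpha(1-z_d)$, the expected penalty of $F$ is at most
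$$\alpha\langle p,\mathbf 1-z\rangle\le\alpha\pi(Q^*)-\alpha\langle p,z-z^*\rangle .$$
Let $g$ be $\xi-\alpha p$ with every coordinate rounded down. Rounding changes the inner product with $z-z^*$ by at most $k$. So by (1), the expected total cost of $F$ is at most
$$(\alpha+O(\epsilon))\mathrm{OPT}+\mathbf E\langle g,z-z^*\rangle.\tag{2}$$

Let $N$ be a polynomially bounded integer such that always $\|g\|^2\le N$. Start with $z=0$ and run $N$ rounds. In each round call the procedure, and replace $z$ by the projection $z'$ of $z-g/N$ onto $[0,1]^{\mathcal P}$. All coordinates remain multiples of $1/N$, and
$$\|z'-z^*\|^2\le\|z-z^*\|^2-\tfrac2N\langle g,z-z^*\rangle+\tfrac1N .$$
Summing over the rounds, the average of $\langle g,z-z^*\rangle$ is at most $(k+1)/2\le\epsilon\,\mathrm{OPT}$. By (2), the cheapest of the $N$ solutions has the claimed expected cost. □

## 4 The Primal-Dual Algorithm

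Fix $z$ and $\lambda$. The parameters are read from the following table, in which $\ell=\rho(\lambda)$. The algorithm uses only $\mu$, $\chi$ and $R$.

| $\lambda$ | $\mu$ | $\chi$ | $R$ | $\beta$ | $\eta$ | $s$ | $2-\beta-s$ |
|---|---|---|---|---|---|---|---|
| $[.87,1]$ | .250 | .166 | .504 | 1.665 | 1.32 | .2904 | .0446 |
| $[.80,.87)$ | .192 | .136 | .440 | 1.712 | 1.15 | .2485 | .0395 |
| $[.73,.80)$ | .150 | .112 | .390 | 1.749 | .93 | .2170 | .0340 |
| $[.66,.73)$ | .125 | .096 | .360 | 1.772 | .66 | .1985 | .0295 |
| $[.60,.66)$ | .101 | .080 | .330 | 1.795 | .37 | .1804 | .0246 |
| $[.54,.60)$ | .084 | .068 | .310 | 1.811 | 0 | .1685 | .0205 |
| $[.50,.54)$ | 0 | 0 | 0 | 2 | 0 | 0 | 0 |
| $[\lambda_0,.50)$ | 0 | 0 | 0 | $2\ell$ | 0 | 0 | $2-2\ell$ |

Put $\Delta=2-\beta$ and $K=2+\mu/2+\chi$. Every row satisfies the inequalities below. In the first six rows they are checked by substitution at the left end of the range, where $\ell$ is largest. In the last two rows they are immediate.

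- **(P1)** $0\le\eta\le3/2$ and $\eta+K\ell\le\beta$.
- **(P2)** $2\Delta-R\le\chi\le\mu(\beta-1)$ and $\chi\ell\le\min\{\chi,\ \mu(1-\eta/2)\}$.
- **(P3)** $\Delta+\mu/2\le R\le\beta-2\chi$.
- **(P4)** $3\Delta\le2R$, $\ 4\Delta+\mu(2-\eta)\le3R$, $\ 6\Delta+3\mu(1-\eta/4)\le5R$, and $8\Delta+\mu(4-\eta/2)\le7R$.
- **(P5)** $s\ge\ln\frac2{2-R}$.

**Moats.** The first phase works in steps and maintains a set of *tight* edges. Its connected components, including isolated vertices, are the *moats*. A moat is *active* if it separates a live pair, and the first such pair in the ranking is its *leader*.

Two active moats $S,S'$ with the same leader form a *couple*. A moat belongs to at most one couple. The couple is *closed* if $S\cup S'$ separates no live pair. Otherwise it is *open*, and the first live pair $d$ with $(S\cup S')\odot d$ is its *exit*.

**Tokens.** The second phase uses samples of the first. Divide the steps into consecutive blocks $0,1,2,\dots$, where block $j$ has $w_j=\lceil\epsilon^{-1}(1+\epsilon)^j\rceil$ steps. For each $j$ choose a step $t_j$ uniformly from block $j+1$. For each moat active at the start of step $t_j$, put a *token* of *level* $j$ and weight $w_j$ on the end of its leader that lies in the moat.

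A *cluster* $(P,A)$ is a connected subgraph $P$ with a set $A$ of tokens on its vertices. If $A_j$ denotes the tokens of level $j$ in $A$, then
$$\mathrm{gain}(A)=\sum_jw_j(|A_j|-1)^+ .$$
The cluster is *$\theta$-good* if $\mathrm{gain}(A)>0$ and $|P|\le\theta\,\mathrm{gain}(A)$.

**Algorithm A**
**Input:** A vector $z$ and a threshold $\lambda$.
**Output:** An edge set $F$ connecting all live pairs, and a vector $\xi$ of shares.
**begin**

1. **let** no edge be tight, and **let** $\xi\leftarrow0$.
2. **while** some moat is active, perform the following step. Moats, leaders, couples and exits refer to the start of the step.
   - (a) **for** each active moat, with leader $d$, add $(2+\mu/2)/z_d$ to $\xi_d$.
   - (b) **for** each open couple, with exit $d$, add $\chi/z_d$ to $\xi_d$.
   - (c) *(Growth.)* Make every edge leaving an active moat tight.
   - (d) *(Shortcuts.)* Take the closed couples one at a time. Skip a couple if one of its moats has already been joined to another active moat in this step. Otherwise find a path between the ends of its leader with the least number $\delta\ge1$ of non-tight edges. With probability $\mu/\delta$, make these edges tight.
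3. Place the tokens. All of them are *uncovered*.
4. **for** $i=0,\dots,1/\epsilon-1$, **let** $\theta_i\leftarrow2-R+i\epsilon R$ and do the following. **while** the algorithm of Section 5 finds a $\theta_i$-good cluster $(P,A)$ of uncovered tokens, buy $P$, and cover all but one token of each nonempty $A_j$.
5. Scan the tight edges in the order they became tight. Keep an edge if it joins two components of the graph of bought and previously kept edges.
6. Delete kept edges for as long as all live pairs stay connected. **let** $F$ consist of the bought edges and the remaining kept edges.

**end**

## 5 Algorithm to find the next cluster

**Theorem 4** *Given a set of tokens and $\theta\in[1,2]$, we can in polynomial time either find a $\theta$-good cluster, or correctly report that every cluster satisfies $|P|\ge(1-3\epsilon)\,\theta\,\mathrm{gain}(A)$.*

The difficulty is that a dynamic program may count one token in several branches. We separate the weights into scales and remove repeated tokens by a gluing operation. Shifting scales and cutting a tree into balanced pieces are standard tools; see [13] for a recent use.

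Multiply all weights by $\theta$, so that *good* means 1-good. Let $a(A)$ be the total weight of $A$, and put
$$L=2/\epsilon,\qquad q=1/\epsilon,\qquad\Gamma=48L/\epsilon^2,\qquad M=\Gamma^q .$$
Note that $\sum_{i\le j}w_i\le Lw_j$.

For a shift $\sigma\in\{-q,\dots,-1\}$ let $W_i=\Gamma^{\sigma+iq}$. *Band* $i\ge1$ consists of the tokens with weight in $[\Gamma W_{i-1},W_i)$. Tokens in no band are discarded. Each level is discarded by exactly one shift, so for any cluster some shift loses at most an $\epsilon$ fraction of its gain. We try all shifts. It therefore suffices to fix one and prove the theorem for the remaining tokens with $1-2\epsilon$ in place of $1-3\epsilon$.

An *$i$-cluster* is a cluster whose tokens lie in bands at most $i$. Define
$$\mathrm{net}(P,A)=|P|-(1-\epsilon)a(A),\qquad\mathrm{val}(P,A)=|P|-(1-2\epsilon)a(A),\qquad\tau_i=2LW_i/\epsilon .$$
We test every cluster that we form, and stop if it is good. So assume that none is. An $i$-cluster that is not good has $|P|\ge\mathrm{gain}(A)\ge a(A)-LW_i$, and hence
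$$\mathrm{net}(P,A)\ge\epsilon\,a(A)-LW_i.\tag{3}$$

**Lemma 5** *Let $X$ be a cluster, and let $Y$ be an $i$-cluster containing a vertex $u$ and a vertex of $X$. In polynomial time we can extend $X$, by edges and tokens of $Y$, to a cluster $X'$ containing $u$ with $\mathrm{net}(X')\le\mathrm{net}(X)+\mathrm{net}(Y)+\tau_i$.*

**Proof :** Replace $Y$ by a spanning tree, and take a path $u=x_0,\dots,x_r$ in it that ends in $X$. Deleting the edges of this path splits $Y$ into clusters $B_0,\dots,B_r$ with $x_h\in B_h$. Replace each $B_h$ of positive net value by the single vertex $x_h$ without tokens. None of this increases $\mathrm{net}(Y)$. By (3), each $B_h$ now carries weight at most $LW_i/\epsilon$.

Let $B_h$ be the first of these clusters that shares a vertex with $X$. Add $B_0,\dots,B_h$ and the path edges between them to $X$, but omit the tokens of $B_h$. The added tokens lie on vertices outside $X$, so they are new.

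Omitting the tokens of $B_h$ raises the net value by at most $LW_i/\epsilon$. The part of $Y$ from $x_{h+1}$ on, if there is one, has net value at least $-LW_i$ by (3). So dropping it raises the net value by at most $LW_i$. The total is at most $\tau_i$. □

We call this operation *gluing*. For $i=0,1,\dots$ and all vertices $u,v$ we construct an $i$-cluster $Z_i(u,v)$ containing $u$ and $v$. The cluster $Z_i(u,u)$ is always the single vertex without tokens, and $Z_0(u,v)$ is a shortest path. For $i\ge1$ there are two stages.

First we form all *local* clusters. Choose a set $A^0$ of at most $3M$ tokens of band $i$. Choose a tree $H$ in the complete graph on $V$ that has at most $6M+2$ vertices and contains the locations of $A^0$. Starting from one vertex of $H$ and moving outwards, glue on $Z_{i-1}(x,y)$ for every edge $xy$ of $H$. Then add the tokens $A^0$.

Next, give each two vertices $x,y$, possibly equal, a *length*: the minimum of $\mathrm{net}(X)+\tau_i$ over the local clusters $X$ containing both. By (3) the lengths are positive. We obtain $Z_i(u,v)$ by gluing the local clusters along a shortest $u$–$v$ path for these lengths. Its net value is at most the length of that path.

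Since $M$ is a constant, the construction takes polynomial time.

**Lemma 6** *Let $(P,A)$ be any $i$-cluster containing $u$ and $v$, and let $A^0$ be its tokens of band $i$.*

1. *If $1\le|A^0|\le3M$, some local cluster $X$ contains $u$ and $v$, has exactly the tokens $A^0$ in band $i$, and satisfies $\mathrm{net}(X)\le\mathrm{val}(P,A)-\frac\epsilon2a(A^0)$.*
2. *If $|A^0|>3M$, then $\mathrm{val}(P,A)>0$.*
3. *In all cases $\mathrm{net}(Z_i(u,v))\le\mathrm{val}(P,A)+2\tau_i$.*

**Proof :** We use induction on $i$. The case $i=0$ is clear. We may assume that $P$ is a tree.

Suppose $|A^0|\le3M$. Mark $u$, $v$ and the locations of $A^0$. Take the minimal subtree spanning the marked vertices, and suppress its unmarked vertices of degree two. This gives a tree $H$ with at most $2|A^0|+1$ edges. Split $P$ into edge-disjoint subtrees, one containing the path of each edge of $H$, and give each token of $A\setminus A^0$ to one subtree containing it. By part 3 for $i-1$ and Lemma 5, the local cluster $X$ of $(A^0,H)$ satisfies
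$$\mathrm{net}(X)\le\mathrm{val}(P,A)-\epsilon\,a(A^0)+3(2|A^0|+1)\tau_{i-1}.$$
If $H$ is a single vertex, the same bound follows from part 3 for $Z_{i-1}(u,u)$.

Now $3\tau_{i-1}=\frac\epsilon8\Gamma W_{i-1}$, and every token of band $i$ weighs at least $\Gamma W_{i-1}$. So the last term is at most $\frac{3\epsilon}8a(A^0)$ if $A^0\ne\emptyset$, and at most $\tau_i$ otherwise. This proves part 1. It also shows that the length of $uv$ is at most $\mathrm{val}(P,A)+2\tau_i$, which gives part 3.

Suppose $|A^0|>3M$. We split $P$ into edge-disjoint subtrees and distribute the tokens so that each piece has between $M$ and $3M$ tokens of $A^0$. To do so, root $P$ and take a lowest vertex with at least $M$ such tokens in its subtree. Collect its child branches and its own tokens until there are at least $M$, and hence fewer than $2M$. Cut them off, keep the vertex, and repeat. Merge the final remainder with the last piece.

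In each piece, $\epsilon/2$ times the weight in band $i$ is at least $\frac\epsilon2M\Gamma W_{i-1}\ge\tau_i$. By part 1, any two vertices of a piece have length at most the value of that piece. In particular all pieces have positive value, which proves part 2. The $u$–$v$ path in $P$ runs through a sequence of distinct pieces. So the shortest-path distance from $u$ to $v$ is at most $\mathrm{val}(P,A)$, which proves part 3. □

**Proof of Theorem 4 :** Take a cluster $(P,A)$ with positive gain, and drop every token that is alone in its level. This does not change the gain. Let $i$ be the highest band that remains, and let $A^0$ be the tokens in it. Then $a(A^0)\le2\,\mathrm{gain}(A^0)$.

If $|A^0|>3M$, part 2 of Lemma 6 gives $|P|\ge(1-2\epsilon)\mathrm{gain}(A)$. Otherwise take $X$ from part 1, and let $A'$ be its tokens below band $i$. Since $X$ is not good, it has at least $\mathrm{gain}(A^0)+a(A')-LW_{i-1}$ edges. Therefore
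$$\mathrm{gain}(A^0)-(1-\epsilon)a(A^0)-LW_{i-1}\le\mathrm{net}(X)\le\mathrm{val}(P,A)-\tfrac\epsilon2a(A^0).$$
Using $LW_{i-1}\le\frac\epsilon2a(A^0)$, we get
$$|P|\ge\mathrm{gain}(A^0)-\epsilon\,a(A^0)+(1-2\epsilon)\,a(A\setminus A^0)\ge(1-2\epsilon)\,\mathrm{gain}(A).\qquad\square$$

## 6 Analysis

Every step makes a new edge tight, so there are at most $|E|$ steps. In one step a pair leads at most two moats and is the exit of at most two couples. Hence $0\le\xi_d\le10|E|$. Every bought cluster covers a token, so Algorithm A runs in polynomial time.

We turn to the cost. For $e\in F^*$, let $z(e)$ be the largest $z_d$ over the served pairs whose path in $F^*$ uses $e$, or 0 if there is none. Let $F_\lambda=\{e\in F^*:z(e)\ge\lambda\}$. This is the union of the paths of the served live pairs.

**Theorem 7** *For every $z$ and every $\lambda\in[\lambda_0,1]$, Algorithm A satisfies*
$$\mathbf E\big[\,|F|-\langle\xi,z-z^*\rangle\big]\le\sum_{e\in F_\lambda}\big(\beta+s+K\rho(z(e))\big)+O(\epsilon)\mathrm{OPT}.$$

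Below, $T$ ranges over the trees of $F_\lambda$. The *pairs of $T$* are the live pairs that $T$ connects. The tree $T$ *meets* a moat if the moat separates a pair of $T$. It *leads* a moat, or a couple, if the leader is a pair of $T$.

Let $m_T(t)\ge n_T(t)$ be the numbers of moats that $T$ meets and leads at the start of step $t$, and let $y_t$ be the number of active moats at that time. Let $b$ be the number of edges made tight by shortcuts. Put
$$\Lambda=\sum_t\sum_T(n_T(t)-1)^+,\qquad\mathrm{save}=\sum_{(P,A)\text{ bought}}\big(2\,\mathrm{gain}(A)-|P|\big).$$
Since $k\le\epsilon^2\mathrm{OPT}$, Theorem 7 follows by combining the next three lemmas.

**Lemma 8** $|F|\le2\sum_ty_t+b-\mathrm{save}$.

**Proof :** This is the degree argument of [9] with contractions, as in [10, 5, 14]. The details are in Appendix B. □

**Lemma 9** $\mathbf E[\mathrm{save}]\ge R\,\mathbf E[\Lambda]-s|F_\lambda|-O(\epsilon)\mathrm{OPT}$.

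**Proof :** Fix the first phase. Let $A_T$ be the set of tokens placed for moats led by $T$. They lie on $T$, so $(T,A_T)$ is a cluster. Let $\Lambda'=\sum_T\mathrm{gain}(A_T)$.

We have $w_j/w_{j+1}\ge1-2\epsilon$, and block 0 contributes at most $2k/\epsilon$ to $\Lambda$. So the expectation of $\Lambda'$ over the sampled steps is at least $(1-2\epsilon)\Lambda-2k/\epsilon$. In each step, every moat led by $T$ makes an edge of $T$ tight, so $\Lambda\le2|F^*|$. Hence $\mathbf E[\Lambda']\ge\Lambda-O(\epsilon)\mathrm{OPT}$.

Let $H_i$ be the total weight covered after round $i$ of line 4, with $H_{-1}=0$. Covering a token lowers the total gain of the uncovered parts of the sets $A_T$ by at most its weight. When round $i$ ends, Theorem 4 applies to every $T$ with its uncovered tokens. Thus
$$H_i\ge\Lambda'-\frac{|F_\lambda|}{(1-3\epsilon)\theta_i}.$$
A bought cluster covers weight equal to its gain, so
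$$\mathrm{save}\ge\sum_i(2-\theta_i)(H_i-H_{i-1})=\epsilon R\sum_iH_i\ge R\Lambda'-\frac{|F_\lambda|}{1-3\epsilon}\sum_i\frac{\epsilon R}{\theta_i}.$$
The last sum is at most $(1+\epsilon)\ln\frac2{2-R}\le(1+\epsilon)s$ by (P5). □

**Lemma 10**
$$\mathbf E\Big[2\sum_ty_t+b-R\Lambda-\langle\xi,z-z^*\rangle\Big]\le\sum_{e\in F_\lambda}\big(\beta+K\rho(z(e))\big)+O(k).$$

**Proof :** Let $r_T$ be the least number of non-tight edges of $G$ that, together with the tight edges, connect all pairs of $T$. Give each $e\in F_\lambda$ the weight $\omega(e)=\beta-\eta+K\rho(z(e))$. Define
$$\Psi_T=\eta\,r_T+\sum_{e\in T\text{ not tight}}\omega(e)$$
as long as $T$ meets a moat, and $\Psi_T=0$ afterwards. The potential $\Psi_T$ never increases. Initially $r_T\le|T|$, so $\sum_T\Psi_T$ is at most the sum on the right side of the lemma. We show that in each step the expected decrease of $\sum_T\Psi_T$ pays for the expected increase of the left side.

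*Exceptions.* There are two kinds of exceptions in a step: a closed couple is skipped, or a moat met by $T$ is adjacent to another moat met by the same $T$. The number of active moats never increases, and neither does any $m_T$. Both the number of active moats and $\sum_Tm_T$ start at no more than $2k$. An exception involves a merger that lowers the corresponding count, so each kind occurs at most $4k$ times in total. Each exception changes the estimates below by $O(1)$. This accounts for the term $O(k)$, and we now ignore exceptions.

*Decrease by growth.* Let $T$ meet $S$. An optimal edge set for $r_T$ has an edge leaving $S$, and so does $T$. These edges become tight, and different moats met by $T$ give different edges. So $S$ lowers $\Psi_T$ by at least $\eta+(\beta-\eta)=\beta$.

Suppose $T$ also leads $S$, and write $z_S$ for the service level of the leader. If exactly one edge $e$ of $T$ leaves $S$, then the leader uses $e$, and $S$ separates every pair of $T$ that uses $e$. Hence $z(e)=z_S$. If at least two edges of $T$ leave $S$, their weight is at least $2(\beta-\eta)\ge\beta-\eta+K\ell$ by (P1). In both cases $S$ lowers $\Psi_T$ by at least $\beta+K\rho(z_S)$.

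*Decrease by a shortcut.* Consider a closed couple $S,S'$ led by $T$, at its turn in line 2(d). Let $m$ be the number of moats that $T$ met at the start of the step. So far the two moats have absorbed only inactive moats, so they separate the same live pairs as before.

If $m=2$, the shortcut connects all remaining pairs of $T$, and $\Psi_T$ becomes 0. Just before, $r_T\ge\delta$ and $T$ had at least $\delta$ non-tight edges. So $\Psi_T$ drops by at least $\beta\delta$.

If $m\ge4$, we claim that $r_T$ drops by at least $\delta/(m-2)$. Contract the current moats, and let $J$ be an optimal forest for $r_T$. Its path from $S$ to $S'$ has at least $\delta$ edges. The other moats met by $T$ attach to this path at no more than $m-2$ nodes, which cut it into at most $m-1$ segments. All edges of one segment are used by the same pairs of $T$. As the couple is closed, the two outer segments, which may be empty, are used only by the pairs between $S$ and $S'$.

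Treat the outer segments as one group and each inner segment as a group. There are at most $m-2$ groups. After the shortcut the path is a cycle, and any one group can be deleted, because a pair that used it can go around the other side of the cycle. Deleting a largest group proves the claim.

The shortcut has probability $\mu/\delta$. Its expected cost is therefore $\mu$. The expected decrease of $\Psi_T$ is at least $\mu\beta$ if $m=2$, and at least $\mu\eta/(m-2)$ if $m\ge4$.

*The cost of a step.* Adding $x/z_d$ to $\xi_d$ changes $-\langle\xi,z-z^*\rangle$ by $x\rho(z_d)$ if $d$ is served, and by $-x$ otherwise. So the left side of the lemma increases as follows.

- An active moat $S$ contributes $2+(2+\mu/2)\rho(z_S)$ if its leader is served, and $-\mu/2$ otherwise.
- A closed couple contributes $\mu$ in expectation.
- An open couple with exit $d$ contributes $\chi\rho(z_d)\le\chi\ell$ if $d$ is served, and $-\chi$ otherwise.
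- A tree $T$ contributes $-R(n_T-1)^+$.

By (P2) a couple contributes at most $\mu$. Hence the moats and couples with unserved leaders contribute at most 0 in total.

Assign every other moat and couple to the tree that leads it. Let the *deficit* of $T$ be its total contribution minus the expected decrease of $\Psi_T$. With $n=n_T$ and $m=m_T$, the deficit is at most
$$n\Delta-R(n-1)^+-\beta(m-n)-\chi\sum_{S\text{ led by }T}\rho(z_S)+C,\tag{4}$$
where $C$ is the contribution of the couples led by $T$, less the expected decrease of $\Psi_T$ by their shortcuts. It remains to show that the deficits sum to at most 0. A tree with $m=0$ has deficit 0, and $m=1$ is impossible.

*Case $m>n$.* Here $C\le\mu n/2$. By (P3), the expression (4) is at most $R-\beta(m-n)\le-2\chi(m-n)$. So $T$ has a surplus of $2\chi$ for each moat that it meets but does not lead.

*Case $m=n=2$.* The first unconnected pair of $T$ leads both moats, so they form a couple. If it is closed, then $C\le\mu-\mu\beta\le-\chi$. If its exit is unserved, then $C=-\chi$. In both cases (4) is at most $2\Delta-R-\chi\le0$ by (P2).

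If the exit is served, (4) is at most $\chi+\chi\ell\le2\chi$. All unconnected pairs of $T$ run between the two moats, so the exit is a pair of another tree $T'$. This tree meets one of the two moats without leading it, and its surplus for that moat pays the deficit of $T$. A moat lies in at most one couple, so no surplus is used twice.

*Case $m=n=3$.* The first unconnected pair of $T$ leads two of the moats, which form the only couple. The leader of the third moat $S$ has its other end in this couple. So the couple is open, and its exit $d$ has $z_d\ge z_S$. Thus $C\le\chi\rho(z_S)$, and (4) is at most $3\Delta-2R\le0$ by (P4).

*Case $m=n\ge4$.* Each couple adds at most $\mu(1-\eta/(n-2))$ to $C$. For closed couples this was shown above, and for open ones it follows from (P2). So (4) is at most
$$f(n)=n\Delta-R(n-1)+\Big\lfloor\frac n2\Big\rfloor\mu\Big(1-\frac\eta{n-2}\Big).$$
By (P4), $f(4)\le0$ and $f(6)\le0$. By (P1) and (P3), both $f(5)-f(4)$ and $f(7)-f(6)$ are at most $\Delta-R+\mu\eta/3\le0$. For $n\ge8$, (P3) and (P4) give
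$$f(n)\le n\Big(\Delta+\frac\mu2-R\Big)+R-\frac{\mu\eta}2\le8\Delta+\mu\Big(4-\frac\eta2\Big)-7R\le0.\qquad\square$$

## 7 Threshold Rounding

We now prove Theorem 1. Draw $\lambda$ uniformly from $[\lambda_0,1]$ and run Algorithm A. The algorithm depends on $\lambda$ only through the live pairs and the row of the table, so it suffices to sample one of polynomially many intervals.

The density of $\lambda$ is $\alpha$, and an edge $e\in F^*$ lies in $F_\lambda$ exactly when $\lambda\le z(e)$. By Theorem 7,
$$\mathbf E\big[\,|F|-\langle\xi,z-z^*\rangle\big]\le\alpha\sum_{e\in F^*:\,z(e)\ge\lambda_0}\phi(z(e))+O(\epsilon)\mathrm{OPT},$$
where
$$\phi(x)=\int_{\lambda_0}^x\big(\beta+s+K\rho(x)\big)\,d\lambda$$
and $\beta,s,K$ depend on $\lambda$. We show that $\phi(x)\le1$ on $[\lambda_0,1]$.

The last column of the table gives
$$\int_{1/2}^1(\beta+s)\,d\lambda=1-.13(.0446)-.07(.0395+.0340+.0295)-.06(.0246+.0205)=1-.015714 .$$
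By convexity of $\rho$,
$$\int_{\lambda_0}^{1/2}2\rho(\lambda)\,d\lambda\le.0077\,\big(\rho(\lambda_0)+1\big)<.01565 .$$
Hence $\phi(1)<1$. In all rows $\beta+s\ge1.95$ and $K\le2.3$. Also $\rho(x)(x-\lambda_0)\le(1-\lambda_0)(1-x)$. Therefore
$$\phi(x)\le\phi(1)-1.95\,(1-x)+2.3\,(1-\lambda_0)(1-x)\le\phi(1)<1 .$$

This proves (1). By Lemmas 2 and 3 we obtain a solution of expected cost at most $(\alpha+O(\epsilon))\mathrm{OPT}$. Since $\alpha<1.9697$, a small enough constant $\epsilon$ proves Theorem 1. □

## 8 Discussion and open problems

A finer table would improve the constant only slightly. The first inequality of (P4) and (P5) force $\beta+s\ge\frac53+\ln\frac43\approx1.954$ in every row. Further progress along these lines needs a better treatment of optimal trees that meet three or four moats.

We do not know how to derandomize the shortcuts, or how to obtain the same factor with a practical running time. Our analysis also says nothing about the integrality gap of the natural LP, for which the known bounds are $9/4$ [12] and about 2.54 [11].

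## A Proof of Lemma 2

**Proof :** We may assume that the input has $m\ge1$ edges and that every pair has distinct ends. For each $x$ that is zero or an edge cost, consider the solution that buys all edges of cost at most $x$. Let $B$ be the cost of the best of these solutions. Taking for $x$ the largest edge cost in an optimal solution shows that $\mathrm{OPT}\le B\le m\,\mathrm{OPT}$. If $B=0$ we are done.

Add all missing edges at cost $2B$, truncate all edge costs at $2B$, and replace $\pi$ by $\min(\pi,2B)$. This function is again monotone and submodular. Solutions of cost below $2B$ are unaffected. If the algorithm returns any other solution, we output the one of cost $B$ instead.

Let $\zeta=\epsilon^2B/(m(|V|+k))$. Round each edge cost up to a positive multiple of $\zeta$. This raises the optimum by at most $|V|\zeta\le\epsilon^2\mathrm{OPT}$. Take $\zeta$ as the unit of cost, and subdivide each edge into unit edges. The new graph and the penalties are polynomially bounded, and the optimum is at least $k/\epsilon^2$. A solution is mapped back by keeping the edges whose whole path was bought. □

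## B Proof of Lemma 8

**Proof :** When line 2 ends, the tight edges connect all live pairs. Lines 5 and 6 preserve this. Call the kept edges that remain after line 6 *final*. At most $b$ final edges come from shortcuts. We bound the number that became tight by growth in a given step $t$.

Call a component of the graph of bought edges and edges tight before step $t$ a *class*. A class is active if it contains a moat that is active at the start of step $t$. By line 5, the final edges from steps $t,t+1,\dots$ form a forest on the classes.

An inactive class separates no live pair. It is therefore not a leaf of this forest, since line 6 would have deleted its only edge. So the degrees of the active classes sum to at most twice their number. Every edge made tight by growth in step $t$ is incident to an active class.

Let $t$ lie in block $j$, and let $h_j$ be the number of covered tokens of level $j$. Since $t<t_j$, the tokens of level $j$ lie in distinct active moats at step $t$. Link each covered token to the token of its level that its cluster left uncovered. That token is covered later or never, so the $h_j$ links form a forest. Linked tokens lie in the same class. Hence there are at most $y_t-h_j$ active classes.

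Summing over all steps, the number of final edges is at most $b+2\sum_ty_t-2\sum_jw_jh_j$. The sum $\sum_jw_jh_j$ is the total gain of the bought clusters. Adding the edges of these clusters proves the lemma. □
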